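# Cascading Bandits Robust to a Majority of Fake Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading bandits an agent shows $K$ of $L$ items and observes the first click. Existing corruption-robust guarantees charge at least one click per corrupted round, so they say nothing when fraud is a large part of the traffic. We show that a list dilutes fraud by a factor of $K$. With $N$ real and $C$ fake users in any order, one efficient algorithm, which does not know $C$, loses at most $C/K$ of the clicks due to each optimal item, plus a learning cost. The learning cost is $\tilde O(\sqrt{LT})$ for $T=N+C\ge L$, and it is logarithmic in $T$ without fraud.

When fake users are the majority, we determine the minimax regret on real users exactly. For large catalogs and horizons it is
$$N\Big(1-\big(1-\tfrac{C}{KN}\big)_+^{K}\Big).$$
When they are a minority, the same formula holds within a factor $1+2/\sqrt K$. The breakdown point of cascading bandits is therefore $K/(K+1)$. When fraud arrives at a steady rate, the same algorithm loses only $O(\log T)$ clicks on items above an explicit threshold, even if most users are fake.

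## 1 Introduction

A system that learns to rank from clicks can be steered by anyone who can produce clicks. The standard model of such a system is the cascading bandit (Kveton et al., 2015). The agent displays $K$ of $L$ items, and the user scans them from the top and clicks the first attractive one.

Xie et al. (2025) added an adversary who corrupts $C$ rounds, and gave regret bounds that are logarithmic in the horizon $T$ and linear in $C$. They left the lower bound open, and appealed to the $\Omega(C)$ bound for multi-armed bandits as evidence of tightness. Their experiments go well beyond this theory. Between 5% and 50% of the rounds are corrupted, so their bounds are vacuous. Moreover, the same budget costs their algorithms up to 27 times more when spent early than when spent periodically.

These experiments raise two questions. How much fraud can a ranking algorithm survive? And why does its timing matter?

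For $K=1$, half of the traffic is enough to defeat every algorithm. A list is different, because a fake user can click only once, while excluding a good item requires keeping $K$ rivals ahead of it. Our algorithm, *CascadeRent*, exploits this. Items rent slots at a common price and pay with their own clicks. Let $N$ and $C$ be the numbers of real and fake users, and let $\rho=C/N$. We prove the following.

- **Each optimal item loses at most $C/K$ clicks**, apart from the learning cost (Theorem 4). On many instances this makes the regret sublinear in $C$.
- **The minimax regret per real user is $1-(1-\rho/K)_+^K$** for every $K$ and every $\rho\ge1$, as $T$ and then $L$ grow (Theorem 7).
- **Every instance has a sharp breakdown point.** If the best item has attraction $w_1$ and random lists are rarely clicked, a nontrivial click rate can be guaranteed exactly when $\rho<Kw_1$ (Corollary 8).
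- **Steady fraud is much weaker than concentrated fraud** (Theorem 5). On one instance with 80% fake users, the regret is $O(\log T)$ if they are spread evenly. It is $\Omega(T)$ for every algorithm if they may come early.

## 2 Related Works

### 2.1 Cascading Bandits

Kveton et al. (2015) and Combes et al. (2015) introduced the problem and proved gap-dependent bounds. Vial et al. (2022) found the minimax rate up to logarithms. Radlinski et al. (2008) reward a separate learner for the clicks in each slot. Zoghi et al. (2017) and Lattimore et al. (2018) shuffle items in order to compare them fairly. We also use shuffling and raw clicks as rewards.

### 2.2 Bandits Robust to Adversarial Corruptions

Lykouris et al. (2018) introduced corrupted bandits, and Gupta et al. (2019) made the cost of corruption additive. Jin and Zhou (2026) study the best coefficient of $C$ for Gaussian arms. Constant corruption rates below one half are treated by Seldin and Slivkins (2014) and Altschuler et al. (2019).

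For ranking, Golrezaei et al. (2020) introduced fake users. For unknown $C$, their bound and that of Xie et al. (2025) multiply $C$ by inverse gaps and logarithms. Ghaffari et al. (2025) state the bounds $O(LC+L\log T/\Delta)$ and $O(KC+K^2L\log^2T/\Delta)$, where $\Delta$ is the smallest gap. These ranking bounds are all vacuous once $C\ge T/K$.

Our item-level learner is follow-the-regularized-leader with a log-barrier and adaptive rates (Wei and Luo, 2018; Ito, 2021). The gap-dependent analysis uses self-bounding (Zimmert and Seldin, 2021).

### 2.3 Lists Against a Majority

List-decodable learning survives a corrupt majority by returning several answers (Charikar et al., 2017). Our Lemma 2 is a bandit analogue of the swap argument for proportional approval voting (Aziz et al., 2017). The common rent resembles the decrement step of Misra and Gries (1982). Those methods see their data in full. We know of no earlier nontrivial guarantee for cascading bandits with a fake majority.

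## 3 Problem Setup

There are $L>K$ items with unknown attraction probabilities. For the analysis we index them so that $w_1\ge\dots\ge w_L$. For a set $A$, let
$$q(A)=\prod_{a\in A}(1-w_a),\qquad f(A)=1-q(A).$$
The optimal set is $S=[K]$. We write $f^*=f(S)$ and $q_g=q([g])$, with $q_0=1$.

Round $t\in[T]$ proceeds as follows.

- The adversary knows $w$, the algorithm and the entire past. It chooses $\varphi_t\in[0,1]$, and the user is fake with probability $\varphi_t$. Deterministic choices are allowed.
- The agent, who never learns the user's type, displays an ordered list of $K$ distinct items. We denote their set by $A_t$.
- A real user is attracted by each item $a$ independently with probability $w_a$, and clicks the first attractive item, if there is one. A fake user sees the list and then clicks any one item or none.
- The agent observes the click.

Let $C=\mathbb E\sum_t\varphi_t$, $N=T-C>0$ and $\rho=C/N$. As in Golrezaei et al. (2020), the objective is the expected number $Y$ of real clicks. The regret is
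$$R=Nf^*-Y .$$
Xie et al. count every round, which gives $R_{\rm all}=\mathbb E\sum_t(f^*-f(A_t))$. We have $R\le R_{\rm all}\le R+C$. If $\varphi_t$ is constant, then $R_{\rm all}/T=R/N$.

The adversary commits to sending a fake user before the list is drawn. This covers the scheduled attacks in the experiments of Xie et al. Their written protocol, adopted by Ghaffari et al., also lets it decide afterwards. That stronger power is incompatible with logarithmic regret for unknown $C$ (cf. Liu and Shroff, 2019). For $K=1$, erasing the best item's clicks would then cost $O(\log T)$ and cause linear regret.

**Shares.** For a set $B$, define
$$\chi(B)=\int_0^1\prod_{a\in B}(1-uw_a)\,du .$$
If $i\notin B$ and $B\cup\{i\}$ is shown in uniformly random order, a real user reaches $i$ with probability $\chi(B)$. To see this, order the items by independent uniform marks and condition on the mark $u$ of $i$.

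The *share* of $i\in S$ is $x_i^*=w_i\,\chi(S\setminus i)$. This is its click rate in the shuffled optimal list, and also its Shapley value. We have
$$\sum_{i\in S}x_i^*=f^*,\qquad q_Kw_i\le x_i^*\le w_i .$$

## 4 Algorithms

### 4.1 Sampling a List

We use pivotal sampling with a fixed item order (Deville and Tillé, 1998). Given $\pi\in(0,1)^L$ with sum $K$, it returns in $O(L)$ time a $K$-set $A$ with $\Pr(i\in A)=\pi_i$. The inclusion indicators are negatively associated (Dubhashi et al., 2007; Brändén and Jonasson, 2012). We need one consequence: for every item $i$ and every nonincreasing set function $F$,
$$\mathbb E[F(A\setminus i)\mid i\in A]\ \ge\ \mathbb E[F(A\setminus i)\mid i\notin A].\tag{1}$$

### 4.2 The *CascadeRent* Algorithm

Let $\iota=\ln(2LT)$. Let $\sigma:\mathbb R\to(0,1)$ be the inverse of the increasing function
$$\psi(p)=\frac1{1-p}-\frac1p .$$
Each item has a balance $s_i$ and a temperature $\beta_i$, and it demands a fraction $\sigma(s_i/\beta_i)$ of a slot.

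**Algorithm 1 (*CascadeRent*).** Set $s_i=0$ and $\beta_i=2$ for all $i$. In each round $t$:

1. Let $\lambda_t$ be the smallest $\lambda\ge0$ with $\sum_i\sigma((s_i-\lambda)/\beta_i)\le K$. Subtract $\lambda_t$ from every balance, and set $p_{t,i}=\sigma(s_i/\beta_i)$.
2. Set $\pi_{t,i}=p_{t,i}+\eta_t(1-p_{t,i})$, where $\eta_t\in[0,1)$ makes $\sum_i\pi_{t,i}=K$.
3. Draw $A_t$ by pivotal sampling from $\pi_t$, and display it in uniformly random order.
4. If item $i$ is clicked, add $1/\pi_{t,i}$ to $s_i$ and add $(1-p_{t,i})/\iota$ to $\beta_i^2$.

A round takes one scalar root search and $O(L)$ further operations. Note that $\lambda_t>0$ implies $\sum_ip_{t,i}=K$.

An item that is examined and skipped is not penalized. A fake click hurts the balances of other items only through the rent, and raising the rent by one unit takes about $K$ clicks.

## 5 Theoretical Analysis

All proofs are in the Appendix. Constants in $O(\cdot)$ are absolute in the statements and proofs.

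### 5.1 Regret Analysis for Arbitrary Timing

Let $I_{t,i}$ indicate a click on $i$ in round $t$. Put $I_t=\sum_iI_{t,i}$ and $\hat x_{t,i}=I_{t,i}/\pi_{t,i}$. With $\varepsilon=1/(2LT)$ and $H=L\iota$, define
$$V_i(n)=\sum_{t\le n}(1-p_{t,i})I_{t,i},\qquad V(n)=\sum_iV_i(n)\le n,\qquad \mathcal E(n)=6H+18\sqrt{HV(n)} .$$
We call $\mathcal E=\mathbb E\,\mathcal E(T)$ the *learning cost*.

The first lemma says that each item earns nearly as much as it would by always renting or by never renting.

**Lemma 1.** *For every click sequence, every item $i$, every $n\le T$ and $c\in\{\varepsilon,1-\varepsilon\}$,*
$$\sum_{t\le n}(c-p_{t,i})(\hat x_{t,i}-\lambda_t)\le2\iota+9\sqrt{\iota V_i(n)} .$$
*Moreover, $K\sum_{t\le n}\lambda_t\le\sum_{t\le n}I_t+\mathcal E(n)$.*

Let $\mathbb E_t$ condition on the past and on $\varphi_t$, and put $x_{t,i}=w_i\,\mathbb E_t[\chi(A_t\setminus i)\mid i\in A_t]$. The real clicks that item $i$ receives and the real clicks that it forgoes are
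$$Y_i=\mathbb E\sum_t(1-\varphi_t)\pi_{t,i}x_{t,i},\qquad Z_i=\mathbb E\sum_t(1-\varphi_t)(1-p_{t,i})x_{t,i}.$$
Eliminating the rent from Lemma 1 gives the central inequality.

**Lemma 2.** *For every set $J$ of $k\le K$ items,*
$$\sum_{i\in J}Z_i\le\frac kK\Big(C+\sum_{a\notin J}Y_a\Big)+\mathcal E .$$

We next relate forgone clicks to the cascade reward. Let $\mathbf A$ be the set shown to a random real user:
$$\Pr(\mathbf A=A)=\frac1N\,\mathbb E\sum_t(1-\varphi_t)\mathbf 1\{A_t=A\}.$$
Let $A^-$ be $A$ without its item of largest index. Put $d(A)=\sum_{i\in S}w_i-\sum_{a\in A}w_a$, $Z=\sum_{i\in S}Z_i$ and $Y_{\rm out}=\sum_{a\notin S}Y_a$.

**Lemma 3.** *For every $i\in S$:*

*(a) $Z_i\ge Nw_i\,\mathbb E[\mathbf 1\{i\notin\mathbf A\}\chi(\mathbf A^-)]$.*

*(b) $Y_i+Z_i\ge Nx_i^*$ and $Y_i+Z_i\ge w_i\big(N-(1-\frac1K)Y\big)$.*

*In addition:*

*(c) $Z-Y_{\rm out}\ge N\,\mathbb E[q(\mathbf A)d(\mathbf A)]$ and $w_KY_{\rm out}\le w_{K+1}Z$.*

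**Theorem 4.** *For every instance and every adversary, CascadeRent satisfies*
$$R\le\sum_{i=1}^K\min\Big\{Nx_i^*,\ \frac CK\Big\}+\mathcal E,\qquad \mathcal E\le 6H+18\sqrt{HT}.$$
*If $\Delta=w_K-w_{K+1}>0$, then also $\mathcal E=O(\Gamma+\sqrt{\Gamma C})$, where $\Gamma=Lw_K\ln(2LT)/\Delta$.*

### 5.2 Regret Analysis for Steady Fraud

Call the adversary *$(\varphi,B)$-steady*, for $\varphi\in[0,1)$ and $B\ge0$, if almost surely $\sum_{t\le n}\varphi_t\le\varphi n+B$ for all $n$. Against such an adversary, sufficiently attractive items do not even lose $C/K$ clicks.

**Theorem 5.** *Let the adversary be $(\varphi,B)$-steady, let $\gamma\in(0,1]$, and let*
$$J=\Big\{i\in S:\ (1-\varphi)x_i^*\ge\frac{\varphi+(1-\varphi)f^*}{K}+\gamma\Big\}.$$
*Then CascadeRent, which knows none of $\varphi,B,\gamma$, satisfies*
$$R\le N\sum_{i\in S\setminus J}x_i^*+O\Big(\frac{L\ln(2LT)}{\gamma^2}+\frac B\gamma\Big).$$
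*The same bound holds for $R_{\rm all}$ with $T$ in place of $N$.*

### 5.3 Lower Bounds and the Exact Minimax Regret

With $K\tau$ fake users per real user, the adversary can hide all items of attraction at most $\tau$ at once. Let $\bar w=\frac1L\sum_aw_a$. Then $K\bar w$ bounds the click rate of a uniformly random list.

**Lemma 6.** *Fix $w$, integers $0\le g<K$ and $0\le T_0\le T$, and a positive $\tau\ge w_{g+1}$. For every algorithm there are a relabeling of the items and an adversary, with $\varphi_t=K\tau/(1+K\tau)$ for $t\le T_0$, such that*
$$R\ge\frac{T_0}{1+K\tau}\,(q_g-q_K-K\bar w),$$
*whatever the adversary does after round $T_0$.*

Define $\Phi_K(\rho)=1-(1-\rho/K)_+^K$.

**Theorem 7.**

*(a) For every algorithm, even one that knows $C$, some instance and some adversary with $\varphi_t\equiv C/T$ force*
$$R\ge(1-K^2/L)\,N\Phi_K(\rho).$$

*(b) If $C\ge N$, then for every instance and every adversary CascadeRent satisfies*
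$$R\le N\Phi_K(\rho)+\mathcal E .$$

*(c) If $C<N$, it satisfies $R\le\big(1+\min\{\rho,2/\sqrt K\}\big)N\Phi_K(\rho)+2\mathcal E$.*

The lower bound also applies to individual instances.

**Corollary 8.** *Fix any $w$ and $C>0$. Below, "the adversary can force" means against every algorithm, for some relabeling of $w$.*

*(a) CascadeRent obtains $Y\ge\frac12(Nw_1-C/K-\mathcal E)$. If $Nw_1\le C/K$, the adversary can force $Y\le NK\bar w$.*

*(b) With $\ell=1+\lceil\log_2(K/\rho)\rceil_+$, the adversary can force*
$$R\ge\frac{q_K}{2\ell}\sum_{i=1}^K\min\Big\{Nw_i,\frac CK\Big\}-NK\bar w-1 .$$

*(c) With $\varphi_t\equiv C/T$, the adversary can force*
$$R\ge Nq_K\sum_{i\in S:\,w_i\le\rho/K}w_i-NK\bar w .$$

### 5.4 Discussions

- **Fake majority.** For fixed $K$ and $\rho\ge1$, the minimax value of $R/N$ tends to $\Phi_K(\rho)$ as $T\to\infty$ and then $L\to\infty$. So does that of $R_{\rm all}/T$ under a constant rate. This value is below one exactly when the fake fraction is below $K/(K+1)$. Knowing $C$ does not improve it.
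- **Light fraud.** Theorem 4 gives $R\le C+O(\Gamma+\sqrt{\Gamma C})$, with no factor of $K$, $L$ or $1/\Delta$ on the term linear in $C$.
- **Individual instances.** Suppose that $f^*$ is bounded away from one and $K\bar w$ is negligible. Then the fraud term of Theorem 4 is optimal up to a factor $O(\ell)$, by Corollary 8(b).
- **The steady threshold.** Under a constant rate, items with $w_i\le\rho/K$ can be hidden. By Theorem 5, optimal items with $w_i>(\rho+f^*)/(Kq_K)$ are recovered. The ratio of these thresholds is $(1+f^*/\rho)/(1-f^*)$, which is about $1.11$ for $\rho=1$ and $f^*=0.05$.

## 6 Examples

These examples follow from the theorems. We ran no simulations.

### 6.1 Different Corruption Levels

With half of the users fake, the minimax regret per real user is $1$ for $K=1$, $0.75$ for $K=2$ and $0.672$ for $K=5$. It tends to $1-1/e$ as $K$ grows.

Skewed instances lose much less. If only $k$ items are attractive, the fraud term of Theorem 4 is at most $kC/K$. If $w_i\le i^{-2}$, it is $O(\sqrt{NC/K})$.

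### 6.2 Different Corruption Mechanisms

The periodic mechanism of Xie et al. alternates $t_1$ corrupted rounds with $t_2$ clean ones. It is $(t_1/(t_1+t_2),\,t_1)$-steady.

Take $L=100$, $K=20$, $w_1=w_2=1/2$ and all other $w_a=0$, so that $x_1^*=x_2^*=3/8$. Let 80% of the users be fake.

- If they arrive with a fixed period, Theorem 5 applies with $\gamma=0.0275$ and gives $R_{\rm all}=O(\log T)$.
- If the same number arrive within the first $0.88T$ rounds, Lemma 6 with $g=0$ and $\tau=1/2$ gives $R\ge0.044T$ for every algorithm, up to rounding.

## 7 Conclusion

A list of length $K$ withstands up to $K$ fake users per real user. One algorithm attains the exact minimax regret under a fake majority, logarithmic regret without fraud, and logarithmic loss on strong items under steady fraud.

Some gaps remain. For $C<N$ the minimax constant is determined only within the factor in Theorem 7(c). The instance-wise lower bound loses the factors $q_K$ and $\ell$. Our guarantees hold in expectation. Finally, shuffling is free only because the cascade reward ignores order, so models with position bias need a further idea.

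## References

- J. Altschuler, V.-E. Brunel, A. Malek. Best arm identification for contaminated bandits. *JMLR*, 2019.
- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.
- P. Brändén, J. Jonasson. Negative dependence in sampling. *Scandinavian Journal of Statistics*, 2012.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
- R. Combes, S. Magureanu, A. Proutiere, C. Laroche. Learning to rank: Regret lower bounds and efficient algorithms. *SIGMETRICS*, 2015.
- J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
- D. Dubhashi, J. Jonasson, D. Ranjan. Positive influence and negative dependence. *Combinatorics, Probability and Computing*, 2007.
- F. Ghaffari, S. Sitaraman, X. Liu, X. Wang, M. Hajiesmaili. Online learning to rank under corruption: A robust cascading bandits approach. arXiv:2511.03074, 2025.
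- N. Golrezaei, V. Manshadi, J. Schneider, S. Sekar. Learning product rankings robust to fake users. arXiv:2009.05138, 2020.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.
- S. Ito. Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. *NeurIPS*, 2021.
- T. Jin, H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2026.
- B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.
- T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. *ICML*, 2019.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.
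- J. Misra, D. Gries. Finding repeated elements. *Science of Computer Programming*, 1982.
- F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.
- Y. Seldin, A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. *ICML*, 2014.
- D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. arXiv:2203.12577, 2022.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Xie, C. Chen, Z. Wang, S. Li. Cascading bandits robust to adversarial corruptions. arXiv:2502.08077, 2025.
- J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
- M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, C. Szepesvári, Z. Wen. Online learning to rank in stochastic click models. *ICML*, 2017.

# Appendix

Since $L\ge2$, we have $\iota\ge1+\ln T$ and $H\ge2$.

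## A Proof of Lemma 1

Fix $i$ and drop it from the subscripts of $p$ and $\hat x$. Let $\Omega(p)=-\ln(4p(1-p))$. Then $\Omega\ge0$, $\Omega'=\psi$ and $\Omega(c)\le\iota$. Define the potential
$$P(s,\beta)=\max_{p\in(0,1)}\{(p-c)s-\beta\Omega(p)\}+\beta\Omega(c).$$
It is nonnegative and convex in $s$, with $\partial_sP=\sigma(s/\beta)-c$. Initially $P\le2\iota$. We bound its three kinds of change.

*Rent.* By convexity, step 1 changes $P$ by at most $-\lambda_t(p_t-c)$.

*Click.* Suppose that adding $\hat x_t\le1/p_t$ to the balance, at fixed $\beta$, moves the demand from $p=p_t$ to $p'$. By convexity, $P$ changes by at most
$$\hat x_t(p'-c)\le\hat x_t(p-c)+\frac{p'-p}{p}.$$
We have $\psi(p')-\psi(p)\le1/(\beta p)$, and both terms of $\psi$ are increasing. Hence
$$\frac1p-\frac1{p'}\le\frac1{\beta p},\qquad\frac1{1-p'}-\frac1{1-p}\le\frac1{\beta p}.$$
The first inequality gives $(p'-p)/p\le1/(\beta-1)\le2/\beta$. The second gives $(p'-p)/p\le(1-p)^2/(\beta p^2)$. Using the first for $p\le1/2$ and the second otherwise,
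$$(p'-p)/p\le4(1-p)/\beta .$$
In round $t$ we have $\beta^2=4+V_i(t-1)/\iota\ge V_i(t)/\iota$. So these error terms sum to at most $8\sqrt{\iota V_i(n)}$.

*Temperature.* Raising $\beta$ increases $P$ by at most $\iota$ times the increment. The total is at most $\sqrt{\iota V_i(n)}$.

Adding the three contributions and using $P\ge0$ proves the first claim.

By Cauchy–Schwarz, the right-hand sides for all items sum to at most $r=2H+9\sqrt{HV(n)}$. Note that $2+2r\le\mathcal E(n)$. Let $\Lambda=\sum_{t\le n}\lambda_t$. Sum the first claim over all items with $c=\varepsilon$. Since $p_{t,i}\hat x_{t,i}\le I_{t,i}$, and $\sum_ip_{t,i}=K$ whenever $\lambda_t>0$, we get
$$(K-L\varepsilon)\Lambda\le\sum_{t\le n}I_t+r .$$
As $L\varepsilon=1/(2T)\le1/2$, this gives $\Lambda\le2(T+r)$, and so
$$L\varepsilon\Lambda\le1+r.\tag{2}$$
The last two displays prove the second claim. ∎

## B Proof of Lemma 2

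Apply Lemma 1 with $n=T$. Use $c=1-\varepsilon$ and weight $1$ for items in $J$. Use $c=\varepsilon$ and weight $k/K$ for the other items. Add the inequalities.

Let $p_t(J)=\sum_{i\in J}p_{t,i}$. When $\lambda_t>0$, its coefficient on the left is
$$p_t(J)-k(1-\varepsilon)+\frac kK\big(K-p_t(J)-(L-k)\varepsilon\big)\ \ge\ \Big(1-\frac kK\Big)p_t(J)-L\varepsilon\ \ge\ -L\varepsilon .$$
With (2), this yields
$$\sum_t\sum_{i\in J}(1-p_{t,i})\hat x_{t,i}\le\frac kK\sum_t\sum_{a\notin J}I_{t,a}+1+2r+\varepsilon\sum_t\sum_{i\in J}\hat x_{t,i}.$$

Now take expectations. In a real round $\hat x_{t,i}$ has conditional mean $x_{t,i}$, and in a fake round it is nonnegative. So the left side has mean at least $\sum_{i\in J}Z_i$. The expected number of clicks outside $J$ is at most $C+\sum_{a\notin J}Y_a$. The last term has mean at most $1$, because $\mathbb E_t\hat x_{t,i}\le1$. Finally, $2+2r\le\mathcal E(T)$. ∎

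## C Proof of Lemma 3

**(a)** The function $F(B)=\min\{\chi(B'):B'\subseteq B,\ |B'|\le K-1\}$ is nonincreasing. For a $K$-set $A$, the value $F(A\setminus i)$ is $\chi(A\setminus i)$ if $i\in A$, and $\chi(A^-)$ otherwise. By (1) and $p_{t,i}\le\pi_{t,i}$,
$$(1-p_{t,i})x_{t,i}\ge w_i\,\mathbb E_t[\mathbf 1\{i\notin A_t\}\chi(A_t^-)].$$
Multiply by $1-\varphi_t$, sum over $t$ and take expectations.

**(b)** We have $Y_i=Nw_i\,\mathbb E[\mathbf 1\{i\in\mathbf A\}\chi(\mathbf A\setminus i)]$. With (a), this gives $Y_i+Z_i\ge Nw_i\,\mathbb E\chi(\mathbf B)$, where $\mathbf B$ is a $(K-1)$-subset of $\mathbf A$ that avoids $i$.

The set $S\setminus i$ consists of the $K-1$ most attractive items other than $i$. So $\chi(\mathbf B)\ge\chi(S\setminus i)$, which is the first bound. The same comparison shows that
$$x_{t,i}\ge x_i^*\quad\text{for all }t\text{ and all }i\in S.\tag{3}$$

In a shuffle of $\mathbf B\cup\{i\}$, item $i$ comes first with probability $1/K$. Otherwise it is reached with probability at least $q(\mathbf B)\ge q(\mathbf A)$. Thus $\chi(\mathbf B)\ge1-(1-1/K)f(\mathbf A)$. Since $N\,\mathbb Ef(\mathbf A)=Y$, the second bound follows.

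**(c)** Fix a $K$-set $A\ne S$. Let $O=A\setminus S$, $j=|O|=|S\setminus A|$ and $\tau=w_{K+1}$. Put
$$y_{\rm out}(A)=\sum_{a\in O}w_a\chi(A\setminus a),\qquad z(A)=\chi(A^-)\sum_{i\in S\setminus A}w_i .$$
We claim that
$$j\tau\chi(A^-)-y_{\rm out}(A)\ge q(A)\sum_{a\in O}(\tau-w_a).\tag{4}$$

Let $a_0\in O$ be the item removed in $A^-$, and let $v=w_{a_0}$. Define
$$G(u)=\prod_{a\in A\cap S}(1-uw_a),\qquad Q(u)=\prod_{a\in O\setminus a_0}(1-uw_a).$$
The left side of (4) equals $\int_0^1G\,[(j\tau-v)Q+(1-uv)Q']\,du$. The bracket equals
$$(\tau-v)(uQ)'+(j-1)\tau Q+(1-u\tau)Q'=(\tau-v)(uQ)'+\sum_{a\in O\setminus a_0}(\tau-w_a)Q_a,$$
where $Q_a$ is $Q$ without its factor for $a$. We have $\int GQ_a\ge q(A)$. Since $G'\le0$, integration by parts gives $\int G\,(uQ)'\ge G(1)Q(1)\ge q(A)$. This proves (4).

Add to (4) the inequality
$$z(A)-j\tau\chi(A^-)\ge q(A)\sum_{i\in S\setminus A}(w_i-\tau).$$
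The result is $z(A)-y_{\rm out}(A)\ge q(A)d(A)$. Also, (4) gives $y_{\rm out}(A)\le j\tau\chi(A^-)$, so $w_Ky_{\rm out}(A)\le\tau z(A)$.

Both conclusions are trivial for $A=S$. Average them over $\mathbf A$, using $Y_{\rm out}=N\,\mathbb Ey_{\rm out}(\mathbf A)$ and, from (a), $Z\ge N\,\mathbb Ez(\mathbf A)$. ∎

## D Proof of Theorem 4

Adding $\sum_{i\in J}Y_i$ to both sides of Lemma 2 gives $\sum_{i\in J}(Y_i+Z_i)\le Y+|J|C/K+\mathcal E$. Choose $J=\{i\in S:Y_i+Z_i>C/K\}$. Then
$$Y\ge\sum_{i\in S}\Big(Y_i+Z_i-\frac CK\Big)_+-\mathcal E.\tag{5}$$
The regret bound follows from Lemma 3(b) and $f^*=\sum_{i\in S}x_i^*$. The first bound on $\mathcal E$ follows from $V(T)\le T$.

Now let $\omega=w_K/\Delta\ge1$, so that $\Gamma=\omega H$. Lemma 3(c) and Lemma 2 with $J=S$ give
$$Z/\omega\le Z-Y_{\rm out}\le C+\mathcal E .$$
Split $\mathbb EV(T)$ into fake clicks, real clicks outside $S$ and real clicks in $S$. This gives
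$$\mathbb EV(T)\le C+Y_{\rm out}+Z\le C+2Z\le3\omega C+2\omega\mathcal E .$$
By Jensen's inequality,
$$\mathcal E\le6H+18\sqrt{3\Gamma C}+18\sqrt{2\Gamma\mathcal E}.$$
The last term is at most $\mathcal E/2+324\Gamma$. Hence $\mathcal E=O(\Gamma+\sqrt{\Gamma C})$. ∎

## E Proof of Theorem 5

By (3), $\mathbb E_tf(A_t)=\sum_a\pi_{t,a}x_{t,a}\ge\sum_{i\in J}p_{t,i}x_i^*$. Therefore
$$f^*-\mathbb E_tf(A_t)\le\sum_{i\in S\setminus J}x_i^*+\sum_{i\in J}(1-p_{t,i})x_i^* .$$
Since $\sum_ix_i^*\le1$, both claims follow once we show, for each $i\in J$, that
$$M:=\mathbb E\sum_t(1-p_{t,i})=O(H/\gamma^2+B/\gamma).$$

Fix $i\in J$. Write $p_t$ and $\hat x_t$ for its demand and income. Let $s_t$ be its balance after step 1 of round $t$.

*Step 1: a process below the balance.* We have $\mathcal E(n)\le6H+\gamma n/4+324H/\gamma$. So the rent bound of Lemma 1 gives, for $0\le n<T$,
$$s_{n+1}\ge\sum_{t\le n}\Big(\hat x_t-\frac{I_t}K\Big)-\frac{\gamma n}4-\frac{331H}\gamma .$$
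Let $\alpha=x_i^*+(1-f^*)/K\le1$. Define
$$\xi_t=\hat x_t-\frac{I_t}K+\alpha(\varphi_t-\varphi)-\frac\gamma2,\qquad m_n=-B-\frac{331H}\gamma+\sum_{t\le n}\xi_t .$$
Steadiness implies
$$s_{n+1}\ge m_n+\gamma n/4.\tag{6}$$

We have $\mathbb E_t\hat x_t\ge(1-\varphi_t)x_i^*$ and $\mathbb E_tI_t\le\varphi_t+(1-\varphi_t)f^*$. The terms in $\varphi_t$ cancel by the choice of $\alpha$, so the definition of $J$ gives $\mathbb E_t\xi_t\ge\gamma/2$. Also $\xi_t-\hat x_t\in[-5/2,1]$ and $\mathbb E_t\hat x_t\le1$, so $\mathbb E_t|\xi_t|\le7/2$.

*Step 2: the process is rarely negative.* From $\psi(p_t)=s_t/\beta$ we get $1/p_t\le2+(-s_t)_+$. By (6), $\hat x_t\le2+(-m_{t-1})_+$. Thus
$$m_{t-1}-3\le m_t\le(m_{t-1})_++3 .$$
So the positive part of $m$ moves by at most $3$ in a round, although $m$ itself can make large jumps.

Let $h(m)=\exp(-\gamma m_+/50)$ and $U(m)=\int_m^\infty h$. Since $e^{3\gamma/50}-1\le\gamma/14$,
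$$U(m_t)-U(m_{t-1})\le h(m_{t-1})\big(-\xi_t+\gamma|\xi_t|/14\big).$$
The right side has conditional mean at most $-\gamma h(m_{t-1})/4$. Sum over $t$, and use $U\ge0$ and $h=1$ on $(-\infty,0]$:
$$\sum_t\Pr(m_{t-1}\le0)\le\frac4\gamma\,U(m_0)=\frac4\gamma\Big(B+\frac{331H+50}\gamma\Big).$$

*Step 3: the remaining rounds.* Suppose $m_{t-1}>0$ and $t\ge2$. Let $\beta_{\rm end}$ be the item's final temperature. By (6),
$$1-p_t\le\frac{\beta_{\rm end}}{s_t}\le\frac{4\beta_{\rm end}}{\gamma(t-1)} .$$
These terms sum to at most $4\iota\beta_{\rm end}/\gamma$. Since $\mathbb EV_i(T)\le M$, we have $\mathbb E\beta_{\rm end}\le2+\sqrt{M/\iota}$. Altogether,
$$M\le O(H/\gamma^2+B/\gamma)+4\sqrt{\iota M}/\gamma .$$
The last term is at most $M/2+8\iota/\gamma^2$, which proves the claim. ∎

## F Proof of Lemma 6

Permute the attractions of items $g+1,\dots,L$ uniformly at random, and call the result $w'$. We call these items hidden. Let $w^\circ$ agree with $w$ on $[g]$ and vanish elsewhere.

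For an ordered list $A$ and an attraction vector $v$, let $P_v^A$ be the law of a real user's click position in $[K]\cup\{\infty\}$. Define a measure of total mass $1+K\tau$ by
$$\nu^A(k)=P^A_{w^\circ}(k)+\tau\quad(k\in[K]),\qquad\nu^A(\infty)=P^A_{w^\circ}(\infty).$$

Then $\nu^A\ge P^A_{w'}$. Indeed, a position holding a hidden item is clicked with probability at most $\tau$. Every other outcome is at least as likely under $w^\circ$ as under $w'$.

Let the fake user respond according to the probability distribution $(\nu^A-P^A_{w'})/(K\tau)$. The observed outcome then has law $\nu^A/(1+K\tau)$, which does not depend on the permutation. Hence $A_t$ is independent of the permutation for every $t\le T_0$.

Under $w'$, the reward $f(A_t)$ is at most $1-q_g$ plus the total attraction of the hidden items in $A_t$. That total has mean at most $K\bar w$. So each of the first $T_0$ rounds contributes at least $(q_g-q_K-K\bar w)/(1+K\tau)$ to the averaged regret. Some permutation attains the average over these rounds. Later rounds contribute nonnegative regret. ∎

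## G Proof of Theorem 7

Write $\theta=\rho/K$, $y=Y/N$ and $\delta=\mathcal E/N$.

**(a)** The case $C=0$ is trivial. Otherwise give $K$ items attraction $\min\{\theta,1\}$ and the rest attraction $0$. Apply Lemma 6 with $g=0$, $\tau=\theta$ and $T_0=T$. Then $q_0-q_K=\Phi_K(\rho)$, and
$$K\bar w=\frac{K^2}L\min\{\theta,1\}\le\frac{K^2}L\,\Phi_K(\rho).$$

**(b)** If $\theta\ge1$, the claim follows from $R\le N$. So assume $1/K\le\theta<1$, which forces $K\ge2$. Since $R/N=1-q_K-y$, we must prove
$$y+q_K\ge(1-\theta)^K-\delta.\tag{7}$$

Let $\mu=(1-1/K)^K\le1/e$ and $b=(1-1/K)^{K-1}\ge1/e$. We will use
$$Ku(1-u)^{K-1}\le b\qquad(0\le u\le1).\tag{8}$$
We may assume $y<(1-\theta)^K$, and so $y<\min\{\mu,1-\theta\}$. Put $\kappa=1-(1-1/K)y$. Then $\kappa>\max\{1-\mu,\theta\}$, so $\tau:=\theta/\kappa$ lies in $[\theta,1)$.

By (5) and the second bound of Lemma 3(b),
$$\sum_{i\in S}(w_i-\tau)_+\le(y+\delta)/\kappa .$$
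Therefore
$$q_K\ge\prod_{i\in S}\big(1-\tau-(w_i-\tau)_+\big)\ge(1-\tau)^K-\frac{(1-\tau)^{K-1}}\kappa\,(y+\delta).$$

We estimate the two terms using (8). First, because $K\theta\ge1$,
$$\frac{(1-\tau)^{K-1}}\kappa=\frac{K\tau(1-\tau)^{K-1}}{K\theta}\le b .$$
Second,
$$(1-\theta)^K-(1-\tau)^K\le K\theta(1-\theta)^{K-1}\,\frac{1-\kappa}\kappa\le\frac{\mu y}{\kappa}\le\frac{\mu y}{1-\mu}.$$
Together these give
$$y+q_K\ge(1-\theta)^K+y\Big(1-b-\frac\mu{1-\mu}\Big)-\delta .$$

The coefficient of $y$ is nonnegative exactly when $(\mu+b)+\mu(1-b)\le1$. For $K=2$ the left side is $7/8$.

For $K\ge3$, three terms of the logarithmic series give $\ln b\le-1+\frac1{2K}+\frac1{3K^2}$. Also $\ln(2-\frac1K)\le\ln2-\frac1{2K}$. Hence
$$\mu+b=\Big(2-\frac1K\Big)b\le\frac2e\,e^{1/27}<0.764,\qquad\mu(1-b)\le\frac1e\Big(1-\frac1e\Big)<0.233 .$$
The sum is below $1$, which proves (7).

**(c)** Let $W=\sum_{i\in S}w_i$. For a $K$-set $A$, let $D(A)=\sum_{i\in S\setminus A}w_i^2$. Use $1-u\ge(1-u^2)e^{-u}$ on $S\setminus A$, and $1-u\le e^{-u}$ on $A\setminus S$. This gives
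$$q_K\ge q(A)e^{-d(A)}(1-D(A)).$$
We also have $q(A)e^{-d(A)}\le e^{-W}$. By concavity, $q(A)(1-e^{-d(A)})\le1-e^{-q(A)d(A)}$. Hence
$$f^*-f(A)\le1-e^{-q(A)d(A)}+e^{-W}D(A).\tag{9}$$

We average (9) over $\mathbf A$. For the first term, Lemma 3(c) and Lemma 2 with $J=S$ give $\mathbb E[q(\mathbf A)d(\mathbf A)]\le\rho+\delta$.

For the second term, $\chi(A^-)$ is the mean of $1/(1+X)$, where $X$ counts the attractive items of $A^-$. So $\chi(A^-)\ge1/(1+W)$ by Jensen's inequality. Lemma 2 with $J=\{i\}$ gives $Z_i/N\le2/K+\delta$, because $C<N$. By Lemma 3(a) and $W(1+W)\le e^W$,
$$e^{-W}\,\mathbb ED(\mathbf A)\le e^{-W}(1+W)\sum_{i\in S}w_i\frac{Z_i}N\le\frac2K+\delta .$$
Jensen's inequality in (9) now gives $R/N\le1-e^{-\rho}+2/K+2\delta$.

Theorem 4 also gives $R/N\le\rho+\delta\le1-e^{-\rho}+\rho^2/2+\delta$. Finally, $\Phi_K(\rho)\ge1-e^{-\rho}\ge\rho/2$ for $\rho<1$, so
$$\min\Big\{\frac2K,\frac{\rho^2}2\Big\}\le\min\Big\{\frac\rho{\sqrt K},\frac{\rho^2}2\Big\}\le\min\Big\{\frac2{\sqrt K},\rho\Big\}\Phi_K(\rho).$$
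This proves (c). ∎

## H Proof of Corollary 8

Let $\theta=\rho/K$. We will use
$$q_g-q_K=\sum_{g<i\le K}q_{i-1}w_i\ge q_K\sum_{g<i\le K}w_i.\tag{10}$$

**(a)** By (5) and Lemma 3(b), $Y\ge w_1(N-Y)-C/K-\mathcal E$. Since $w_1Y\le Y$, the first claim follows. The second is Lemma 6 with $g=0$, $\tau=\theta$ and $T_0=T$.

**(b)** Divide the items of $S$ with $w_i>0$ into at most $\ell$ classes. One class has $w_i\le\theta$, and the others have $2^{j-1}\theta<w_i\le2^j\theta$ for $j\ge1$. If there are no such items, the claim is trivial.

Choose the class that contributes most to $\sum_i\min\{Nw_i,C/K\}$, and let $g+1$ be its first index. Set
$$\tau=w_{g+1},\qquad n=\min\Big\{N,\frac C{K\tau}\Big\},\qquad T_0=\lfloor n(1+K\tau)\rfloor .$$
Every item of the class satisfies $nw_i\ge\frac12\min\{Nw_i,C/K\}$.

In expectation, the attack of Lemma 6 uses at most $N$ real and at most $C$ fake users. So a suitable constant rate after round $T_0$ makes the totals exact. The lemma gives $R\ge n(q_g-q_K)-1-NK\bar w$, and (10) completes the proof.

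**(c)** Let $g$ be the number of items in $S$ with $w_i>\theta$. If $g=K$, the claim is trivial. Otherwise apply Lemma 6 with $\tau=\theta$ and $T_0=T$, and then (10). ∎
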